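# Maximum Circle of Trust When Counting Is Free

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *Maximum Circle of Trust* problem of Shen, Syu, Nguyen and Thai asks which of a user's $n$ friends should receive a post, given a limit on the probability that it reaches each of $k$ unwanted targets within $\delta$ hops. For $\delta\ge3$ they proved the problem #P-hard, by showing that leakage probabilities are hard to compute. We ask how far their algorithms could be improved if counting cost nothing. Throughout, networks are directed and the limits must be met exactly.

For every $\delta\ge6$ and a single target, we prove that approximation within $n^{1/2-\varepsilon}$ is $\mathrm{NP^{PP}}$-hard. We match this with a randomized $3\sqrt n$-approximation that uses a #P oracle and works for all $\delta$ and $k$. The exponent $1/2$ is therefore optimal unless $\mathrm{NP^{PP}}\subseteq\mathrm{BPP^{PP}}$.

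Three hops behave differently. With equal sharing probabilities, a randomized algorithm with only an NP oracle comes within $k$ friends of the optimum, while coming within $k-1$ friends is $\mathrm{NP^{PP}}$-hard. From four hops on, an NP oracle gives no finite ratio unless the polynomial hierarchy collapses.

**Categories and Subject Descriptors:** F.1.3 [Complexity Measures and Classes]; G.2.2 [Graph Theory]

**General Terms:** Algorithms, Theory

**Keywords:** Circle of Trust, Counting Oracles, Hardness of Approximation

## 1. INTRODUCTION

A user of an online social network controls who first receives a post, but not who repeats it. Suppose that Dana wants to tell her friends about a job offer, and will accept a 10% risk that her manager hears of it. She has two tasks: to evaluate the risk of a given audience, and to search among exponentially many audiences.

Shen, Syu, Nguyen and Thai [13] formalized this as the *Maximum Circle of Trust* ($\delta$-MCT) problem. For two hops and boundedly many targets, they gave approximation schemes. For three or more hops, they proved #P-hardness through the evaluation task, and proposed ICTD, a greedy heuristic that estimates risk by sampling.

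This suggests a question. If Dana could count exactly, would she get an approximation scheme for more hops? Neither NP-hardness nor #P-hardness answers it, since a #P oracle solves every problem in both classes. Our contributions are the following.

- **A tight square-root bound (main result).** For $\delta\ge6$ and one target, it is $\mathrm{NP^{PP}}$-hard to distinguish an optimum of at least $\sqrt n$ friends from one of at most $n^\varepsilon$ (Theorem 4). For all $\delta$ and $k$, a randomized algorithm with a #P oracle achieves ratio $3\sqrt n$ (Theorem 5).
- **An exact additive bound for three hops.** With equal sharing probabilities, losing at most $k-1$ friends is $\mathrm{NP^{PP}}$-hard (Theorem 1), while a randomized algorithm with an NP oracle loses at most $k$. The same method gives an approximation scheme with an NP oracle for arbitrary probabilities and any $k$ (Theorem 2).
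- **A separation between three and four hops.** For $\delta\ge4$, it is #P-hard to distinguish "all friends can be told" from "no friend can be told" (Theorem 3).

The oracle algorithms are not meant to be practical. They show that the lower bounds cannot be strengthened without a collapse of complexity classes. As in [13], thresholds are exact, and our reductions use exponentially small differences in probability.

Section 2 gives the model and the tools we cite. Section 3 treats three hops, and Section 4 treats the general problem. Section 5 discusses related work and Section 6 concludes.

## 2. MODEL AND PROBLEM DEFINITION

### 2.1 Propagation Model

The input is a directed graph with node set $V$, a source $s$, $k$ targets, and $n$ *friends*, which are the out-neighbors of $s$ other than targets. Edges are *live* independently. Following the leakage formulas and the sampler of [13], the edge $(s,i)$ is live with the *sharing probability* $a_i$, and any other edge $(u,v)$ with the *mention probability* $p_{uv}$. Absent edges have probability 0, and an edge of probability 1 is *sure*. All numbers are rationals written in binary.

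A *circle* is a set $C$ of friends. Let $N_t(C)$ be the event that no live simple path of at most $\delta$ edges leads from $s$ to the target $t$ with its first edge entering $C$. Put $F_t(C)=\Pr[N_t(C)]$. Note that $C'\subseteq C$ implies $N_t(C')\supseteq N_t(C)$.

### 2.2 Problem Definition

**Problem 1 ($\delta$-MCT [13]).** *Given thresholds $\tau_t\in[0,1)$, put $\theta_t=1-\tau_t$. A circle $C$ is* safe *if $F_t(C)\ge\theta_t$ for every target $t$. Find a safe circle of maximum weight $a(C)=\sum_{i\in C}a_i$.*

We write OPT for this maximum and omit $t$ when it is fixed. Randomized algorithms must succeed with probability at least $2/3$.

### 2.3 Complexity Tools

The probability of any event of the edge outcomes that can be checked in polynomial time is a #P function divided by a known common denominator. Oracles for #P and for PP are equivalent. We write PH for the polynomial hierarchy and use four known results.

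- **(T1)** The following problem, ECOUNT, is $\mathrm{NP^{PP}}$-complete. Given a 3-CNF formula $\psi(z,y)$ and an integer $1\le K\le2^{|y|}$, decide whether $\#\psi(z):=|\{y:\psi(z,y)\}|\ge K$ for some $z$. This is E-MAJSAT [10] after the usual count-preserving conversion to 3-CNF. We write $m=|z|$.
- **(T2)** The number of polynomial-length strings that satisfy a PH predicate is computable in polynomial time with a #P oracle [16]. In particular, $\mathrm{PH}\subseteq\mathrm{P^{\#P}}$ [15].
- **(T3)** Every #P function can be approximated within any constant factor greater than 1 in deterministic polynomial time with a $\Sigma_2^p$ oracle [14].
- **(T4)** For $f\in\#\mathrm P$, $\zeta>0$ and an integer $e$, there is an NP predicate of $x$, $\kappa$ and a random string with the following property [9]. It holds with probability at least $1-2^{-e}$ if $(1-\zeta)f(x)\ge\kappa$, and at most $2^{-e}$ if $f(x)<\kappa$. Verification takes time polynomial in the input length, $1/\zeta$ and $e$.

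## 3. 3-MCT PROBLEM

In this section we show that, at three hops, the hardness of counting affects exactly one friend per target.

### 3.1 Hardness of Losing Fewer than $k$ Friends

**Theorem 1.** *Fix $k\ge1$. Given a 3-MCT instance with $k$ targets and an integer $n'$, it is $\mathrm{NP^{PP}}$-hard to distinguish whether some safe circle has $n'$ friends or every safe circle has at most $n'-k$. This holds with equal sharing probabilities, mention probabilities in $\{1/2,1\}$, and thresholds at most $0.1$.*

**Proof.** It suffices to treat $k=1$. For larger $k$, take $k$ copies of the network that share only $s$, and multiply $n'$ by $k$.

We reduce from ECOUNT. Let $\psi$ have $d\ge2$ variables in total. For a set $A$ of literals, let $v(A)$ be the number of variables that do not have exactly one literal in $A$, plus the number of clauses with no literal in $A$. Thus $v(A)=0$ exactly when $A$ is a satisfying assignment. Define
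$$\varphi(A)=\mathbf 1[v(A)=0]-2^d\sum_{i=1}^m\mathbf 1[z_i,\neg z_i\in A].$$

A *local sum* is a list of $\{0,1\}$-valued functions of $A$, added together, each of which depends on the membership of at most three literals. Lemma 1 below supplies local sums $Q_1,\dots,Q_J$ and integers $M$ and $M'>0$ with
$$\sum_{j=1}^J2^{Q_j(A)}=M+M'\varphi(A)\quad\text{for all }A.\tag{1}$$
Since $\varphi(\emptyset)=0$, we have $M>0$. Let $h$ bound the number of summands in each $Q_j$. Multilinear expansion gives
$$Q_j(A)=\sum_Tc_{jT}\,\mathbf 1[A\cap T=\emptyset],$$
where $T$ ranges over the sets of at most three literals and the $c_{jT}$ are integers with $|c_{jT}|\le8h$.

*Construction.* The friends are the $2d$ literals and $J$ *selectors* $u_1,\dots,u_J$. All have sharing probability $a=1/(10n)$. We add *relays*, each with an edge of probability $1/2$ to $t$. A relay *hears* a friend if it has a sure edge from that friend.

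- For each $j$ and $T$, add $16h$ relays that hear the literals of $T$ and all selectors other than $u_j$. Exactly $8h-c_{jT}$ of them also hear $u_j$. Let $R_0$ be the total number of these relays.
- For each $j$, add $R_1=R_0+2n+4$ relays that hear every friend except $u_j$.

Let $R=R_0+JR_1$ and $\lambda=a/(1-a)<1$. Let $e(X)$ count the relays that hear no member of $X$. Conditioning on the set $X$ of informed friends gives
$$F(C)=(1-a)^{|C|}2^{-R}Z(C),\qquad Z(C)=\sum_{X\subseteq C}\lambda^{|X|}2^{e(X)}.$$

Put $\sigma(r)=8h\sum_{i\le3}\binom{2d-r}{i}$ and $\omega_r=\lambda^r2^{\sigma(r)}$. Both are non-increasing in $r$. If $A$ is the set of literals in $X$, the relays of the first kind contribute to $e(X)$ the amount
$$\begin{cases}2J\sigma(|A|)&\text{if $X$ contains no selector,}\\ \sigma(|A|)+Q_j(A)&\text{if $u_j$ is its only selector,}\\ 0&\text{otherwise.}\end{cases}$$
Those of the second kind contribute $JR_1$ if $X=\emptyset$, $R_1$ if $X$ is a single selector, and 0 otherwise.

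*Circles of size $n'=n-m$.* Let $Z_1$ be the sum of the terms for $X=\emptyset,\{u_1\},\dots,\{u_J\}$. Every other term is at most $2^{R_0}$, while each single-selector term is at least $\lambda2^{R_1}>2^{n+R_0}$. Hence $Z(C)<Z_1$ whenever $C$ omits a selector.

Now suppose that $C$ consists of all selectors and a set $D$ of $2d-m$ literals. By (1) and $\varphi(\emptyset)=0$,
$$Z(C)=Z_0+\lambda M'\sum_{A\subseteq D}\omega_{|A|}\varphi(A).\tag{2}$$
Here $Z_0\ge Z_1$ is independent of $D$, and can be computed in polynomial time by grouping subsets by size.

If $D$ contains a pair $z_i,\neg z_i$, the sum in (2) is at most $2^d\omega_d-2^d\omega_2\le0$. Otherwise, the size of $D$ forces it to consist of an assignment $z$ and all literals of $y$. The sum is then $\omega_d\,\#\psi(z)$.

Set $Z^*=Z_0+\lambda M'\omega_dK$ and $\theta=(1-a)^{n'}2^{-R}Z^*$. A circle of size $n'$ with $F(C)\ge\theta$ exists exactly when the ECOUNT answer is yes. Subsets of safe circles are safe, so in a no instance every safe circle has at most $n'-1$ friends. If $\theta>1$, the answer is no and we output a fixed no instance. Otherwise $Z^*\ge2^R$ gives $0\le\tau\le na=0.1$. □

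The decision version of 3-MCT is thus $\mathrm{NP^{PP}}$-complete, since a guessed circle can be checked with the oracle.

**Lemma 1.** *Local sums and integers satisfying (1) can be computed in polynomial time.*

**Proof.** The function $v$ is a local sum with, say, $b$ summands. Put $M'=\prod_{r=1}^b(2^r-1)$. Then
$$M'\,\mathbf 1[v=0]=\prod_{r=1}^b(2^r-2^v),$$
which is an integer combination of $2^0,2^v,\dots,2^{bv}$. Any $\{0,1\}$-valued function $x$ equals $2^x-1$. So $M'\varphi$ is a combination of polynomially many terms $2^P$, with each $P$ a local sum and with integer coefficients of polynomial length.

To remove the negative coefficients, write $P=x_1+\dots+x_r$ and telescope the identity $2^x+2^{1-x}=3$:
$$-2^P=-3^r+\sum_{i=1}^r3^{r-i}\,2^{x_1+\dots+x_{i-1}+(1-x_i)}.$$
Collect the resulting constants in $M$. Write each remaining positive coefficient in binary, and absorb each power $2^j$ into the exponent as $j$ constant summands. □

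### 3.2 Algorithm with an NP Oracle

The idea is that deleting one well-chosen friend creates a safety margin. This margin may be exponentially small, but it exceeds the error of a suitable estimate of $F$.

Fix a target $t$, and let $S$ be the random set of nodes other than $s,t$ that have a live edge to $t$. With the convention $p_{ii}=1$, define
$$\ell_i(S)=a_i\Big(1-\prod_{v\in S}(1-p_{iv})\Big),\qquad G_X(S)=\prod_{i\in X}(1-\ell_i(S)).$$
Given $S$, a leaking path starts at friend $i$ with probability $\ell_i(S)$. These events involve disjoint sets of edges, so $F(C)=\mathbb E[G_C]$. For $H\subseteq C$, put
$$\Phi(C,H)=\mathbb E\big[G_C\,(1-G_{C\setminus H})\big].$$

Let $\gamma=1/(2n+2)$, $\eta=\gamma/|V|$ and $\zeta=\gamma\eta/n$. Call a node $v$ *heavy* if $\sum_{i\in C\setminus H}a_ip_{iv}\ge\eta$, and let $\mathcal E$ be the event that $S$ contains no heavy node. With $U=\sum_{i\in C\setminus H}\ell_i$, define
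$$A(C,H)=\mathbb E[G_H(1-U)\mathbf 1_{\mathcal E}],\qquad B(C,H)=\Pr[N(C)\setminus\mathcal E].$$

The integrand of $A$ expands into at most $2^{|H|}(n+1)$ multiples of products $\prod_{v\in S}c_v$. Each product has expectation $\prod_v(1-p_{vt}+p_{vt}c_v)$. So $A$ can be computed exactly in time $2^{|H|}$ times a polynomial.

> **Algorithm 1** (with parameter $L$)
> 1. Draw one random string for the test (T4), with gap $\zeta$ and error at most $1/(3^{n+1}k)$.
> 2. Say that $C$ *passes* if, for every target, there is an $H\subseteq C$ with $|H|\le L$ for which the test accepts the claim $B(C,H)\ge\theta-A(C,H)$.
> 3. Use the NP oracle to find a passing circle of maximum weight.

**Lemma 2.** $A+B\le F(C)\le A+(1-\zeta)B+2\gamma\,\Phi(C,H)$.

**Proof.** Write $G=G_{C\setminus H}$. On $\mathcal E$ we have $U\le|V|\eta=\gamma\le1/4$. The Bonferroni inequalities give $1-U\le G\le1-U+U^2/2$. Hence $G(1-G)\ge(1-U)(U-U^2/2)\ge U/2$, and so
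$$0\le G-(1-U)\le\gamma\,G(1-G).$$
Multiplying by $G_H\mathbf 1_{\mathcal E}$ and taking expectations gives $0\le F(C)-A-B\le\gamma\Phi$.

Outside $\mathcal E$, some $i\in C\setminus H$ has $\ell_i\ge\eta/n$, so $1-G\ge\eta/n$. Therefore $B\le(n/\eta)\Phi$, that is, $\zeta B\le\gamma\Phi$. □

**Lemma 3.** *Suppose that $F(C)\ge\theta$ and $|C|>L$. Let $H$ consist of the $L$ members of $C$ with the largest values of $\mu_i=F(C\setminus\{i\})-F(C)$. If $C'\subseteq C$ omits a member of $H$, then*
$$F(C')-2\gamma\,\Phi(C',H\cap C')\ge\theta.$$

**Proof.** Put $\Delta=F(C')-F(C)$. By monotonicity and the choice of $H$, we have $\Delta\ge\mu_i$ for all $i\in C\setminus H$. Also $\mu_i=\mathbb E[\ell_iG_{C\setminus\{i\}}]\ge\mathbb E[\ell_iG_C]$. Since $1-G_{C\setminus H}\le\sum_{i\in C\setminus H}\ell_i$, it follows that $\Phi(C,H)\le n\Delta$.

Pointwise,
$$G_{C'}(1-G_{C'\setminus H})\le G_{C'}(1-G_{C\setminus H})\le G_C(1-G_{C\setminus H})+G_{C'}-G_C.$$
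Thus $\Phi(C',H\cap C')\le(n+1)\Delta=\Delta/(2\gamma)$, which gives the claim. □

**Theorem 2.** *For 3-MCT with any number of targets, a randomized polynomial-time algorithm with an NP oracle finds a safe circle of weight at least $\mathrm{OPT}-k\max_ia_i$. For each fixed $\varepsilon\in(0,1)$, such an algorithm also achieves weight at least $(1-\varepsilon)\mathrm{OPT}$.*

**Proof.** There are $3^nk$ triples $(C,H,t)$, so with probability at least $2/3$ the test errs on none of them. Assume this happens. By Lemma 2, every passing circle is safe.

Let $C$ be optimal. If $|C|\le L$, it passes with $H=C$, since $\Phi(C,C)=0$. Otherwise, let $H_t$ be the set in Lemma 3 for target $t$. By Lemmas 2 and 3, $C\setminus D$ passes whenever $D$ meets every $H_t$.

For the first claim, take $L=1$ and $D=\bigcup_tH_t$. For the second, take $L=\lceil(2/\varepsilon)\ln(3k)\rceil$, so that $2^L$ is polynomial. Put each member of $C$ into $D$ independently with probability $\varepsilon/2$. Then $D$ misses some $H_t$ with probability at most $1/3$, and $a(D)>\varepsilon\,a(C)$ with probability at most $1/2$. So a suitable $D$ exists. □

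## 4. GENERAL δ-MCT PROBLEM

We first show that Theorem 2 stops at three hops, unless PH collapses. We then prove the main lower bound and match it. Each construction extends to larger $\delta$ by appending a sure path from $t$ to a new target.

### 4.1 All-or-Nothing Hardness when $\delta\ge4$

**Theorem 3.** *For $\delta\ge4$ and one target, it is #P-hard under Turing reductions to distinguish instances in which every circle is safe from those in which only the empty circle is safe. Hence no randomized polynomial-time algorithm with an oracle in PH achieves a finite ratio, unless PH collapses.*

**Proof.** Computing the number $I$ of independent sets of a bipartite graph $(X,Y;E)$ is #P-hard [12]. Let $N=|X|+|Y|$ and $\xi=2^{-N-1}$. Take $n=N$ friends with $a_i=1$, joined to one another by sure edges in both directions. Add the following edges:

- from every friend to every node of $X\cup Y$, with probability $1-\xi$;
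- from $x\in X$ to $y\in Y$ for each $xy\in E$, sure;
- from every node of $X\cup Y$ to $t$, with probability $q=1/(1+\xi^n)$.

Fix $C\ne\emptyset$, and let $S$ be the set of nodes with a live edge to $t$. Members of $C$ are informed at hop 1, and all other friends at hop 2. There is no leak exactly when two conditions hold. First, all $n$ edges from friends into each node of $S$ are dead. Second, the $|C|$ edges from $C$ into each $x\in X\setminus S$ with a neighbor in $S$ are dead. Let $b(S)$ count these nodes $x$. As $q\xi^n=1-q$,
$$F(C)=(1-q)^N\sum_S\xi^{|C|\,b(S)}.$$

We have $b(S)=0$ exactly when $(X\setminus S)\cup(Y\cap S)$ is independent, so the sum lies in $[I,I+1/2]$. Take $\theta=K(1-q)^N$ for an integer $1\le K\le2^N$. If $I\ge K$, all circles are safe. Otherwise no nonempty circle is. Binary search on $K$ now finds $I$, and the collapse follows from (T2). □

### 4.2 Square-Root Hardness when $\delta\ge6$

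For hardness to survive a counting oracle, even deleting almost all friends must create no useful margin. We arrange this by letting any $m$ friends determine the whole assignment $z$.

**Theorem 4.** *Fix $\delta\ge6$, $\varepsilon>0$ and a rational $\alpha\in[1/2,1)$. For $\delta$-MCT with one target and all $a_i=1$, it is $\mathrm{NP^{PP}}$-hard to distinguish*
$$\mathrm{OPT}\ge n^\alpha\qquad\text{from}\qquad\mathrm{OPT}\le n^{2\alpha-1+\varepsilon}.$$
*In particular, no randomized polynomial-time algorithm with a #P oracle achieves ratio $n^{1/2-\varepsilon}$, unless $\mathrm{NP^{PP}}\subseteq\mathrm{BPP^{PP}}$.*

**Proof.** We reduce from ECOUNT. Choose a polynomially bounded prime $q\ge(2m)^{1/\varepsilon}$, and put $c=\lceil q^{(2\alpha-1)/(1-\alpha)}\rceil$. Place $c$ friends at each point of $\mathbb F_q^2$, so that $n=cq^2$. Encode $z\in\{0,1\}^m$ by the polynomial $P_z(x)=\sum_jz_jx^{j-1}$ over $\mathbb F_q$. Define
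$$Z(C)=\sum\big\{\#\psi(z):\text{the graph of $P_z$ contains the point of every friend in $C$}\big\}.$$
We will build a network in which a nonempty circle $C$ is safe exactly when $Z(C)\ge K$.

*Step 1: $Z(C)$ counts independent sets.* Take a polynomial-size circuit of fan-in two that, on input $(z,y)$, computes $\psi(z,y)$ and the bit $\mathbf 1[P_z(x)=x']$ for each point $(x,x')$. Let $g$ be its number of gates, inputs included.

Form a graph $\Gamma$ with a vertex for each gate and each correct assignment to that gate's input and output wires. For the gate that outputs $\psi$, keep only the assignments with output 1. Join two vertices if they disagree on a wire. The vertices of each gate form a clique. So independent sets have size at most $g$, and those of size $g$ correspond bijectively to the satisfying pairs $(z,y)$.

A friend at $(x,x')$ *forbids* the vertices that give the value 0 to the wire $\mathbf 1[P_z(x)=x']$. Then $Z(C)$ counts the independent sets of size $g$ that contain no vertex forbidden by a member of $C$.

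*Step 2: the network.* Let $\Gamma$ have $N$ vertices, and put $\xi=4^{-N-2}$. Give every friend a sure edge to a hub $r$. For each vertex $u$ of $\Gamma$, add nodes $u^-,u^+$ and the edges
$$A_u=(r,u^-),\qquad M_u=(u^-,u^+),\qquad B_u=(u^+,t).$$
These are *dead* with probabilities $\xi^2$, $\xi^3$ and $\xi^2$ respectively. Then add the following sure paths, each with its own interior nodes:

- two-edge paths from $r$ to $u^-$ and from $u^+$ to $t$, for each $u$;
- a two-edge path from $u^-$ to $v^+$, for each ordered pair of adjacent vertices $u,v$;
- a four-edge path from friend $i$ to $u^+$, whenever $i$ forbids $u$.

Let $C\neq\emptyset$. A path through the hub spends two hops reaching it, and then has three segments of one or two edges each. It fits within six hops exactly when at most one segment has two edges. A path that avoids the hub reaches some $u^+$ at hop 5 and must end with $B_u$. So a leak occurs exactly when one of the following holds:

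1. $M_u$ and at least one of $A_u,B_u$ are live, for some $u$;
2. $A_u$ and $B_v$ are live, for some adjacent $u,v$;
3. $B_u$ is live, for some $u$ forbidden by a member of $C$.

*Step 3: the probability of no leak.* To avoid case 1, every vertex must be in one of three states.

| State | Condition | Probability |
|---|---|---|
| off | $A_u$ and $B_u$ dead | $\xi^4$ |
| on | $A_u$ and $B_u$ live, $M_u$ dead | $\xi^3(1-\xi^2)^2$ |
| half | exactly one of $A_u,B_u$ live, $M_u$ dead | at most $2\xi^5$ |

If there is no leak, the vertices that are on form an independent set with no forbidden vertex. The converse holds when every vertex is on or off.

Hence exactly $Z(C)$ leak-free patterns of states have $g$ vertices on and the rest off. Each has probability $\xi^{4N-g}(1-\xi^2)^{2g}$. Every other pattern compatible with no leak has at most $g$ vertices on, and has either fewer than $g$ on or some vertex half. Its probability is therefore at most $2\xi\cdot\xi^{4N-g}$. Since $Z(C)\le2^N$,
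$$Z(C)-2^N\cdot2N\xi^2\ \le\ \frac{F(C)}{\xi^{4N-g}}\ \le\ Z(C)+3^N\cdot2\xi.$$
Both error terms are below $1/4$. With $\theta=\xi^{4N-g}(K-1/2)\in(0,1)$, a nonempty $C$ is safe exactly when $Z(C)\ge K$. All probabilities have polynomially many bits.

*Step 4: the gap.* First suppose that $\#\psi(z)\ge K$ for some $z$. Then the $cq$ friends on the graph of $P_z$ form a safe circle. Since $c^{1-\alpha}\ge q^{2\alpha-1}$, we have $cq\ge n^\alpha$.

Conversely, suppose that $\#\psi(z)<K$ for every $z$. At most one polynomial of degree below $m$ passes through $m$ distinct points. So a circle that occupies at least $m$ points has $Z(C)<K$, and therefore $\mathrm{OPT}<cm$. From $n\ge q^{1/(1-\alpha)}$ we get $c\le2n^{2\alpha-1}$. Also $2m\le q^\varepsilon\le n^\varepsilon$. Thus $\mathrm{OPT}<n^{2\alpha-1+\varepsilon}$.

For the last statement of the theorem, take $\alpha=1/2$. □

The threshold $\tau$ above is close to 1. For $\delta\ge7$, giving one appended edge probability $0.1$ scales all leakage probabilities by $0.1$, so the theorem then holds with $\tau<0.1$.

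### 4.3 Matching Algorithm with a #P Oracle

In the construction above, two circles of size $W$ can be expected to share about $W^2/n$ friends. Our algorithm obtains a safe circle of this size in every instance. For any two circles, either their intersection is safe, or the exact risk of one lets us rule out the other by *approximate* counting. A single exact evaluation can then rule out exponentially many circles.

First discard every friend who has weight zero or is unsafe alone. If none remains, return $\emptyset$. Rescale the weights, but not the probabilities, so that the largest is 1. Then $1\le\mathrm{OPT}\le n$.

For circles $C,C'$ and a target $t$, put
$$P=\Pr[N_t(C')\setminus N_t(C)],\qquad Q=\Pr[N_t(C)\setminus N_t(C')].$$
Thus $P-Q=F_t(C')-F_t(C)$. By (T3), fix deterministic estimates with $P\le\tilde P\le3P/2$ and $Q/2\le\tilde Q\le Q$. Say that $C$ *refutes* $C'$ if, for some target $t$,
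$$\tilde P-\tilde Q<\theta_t-F_t(C).$$

> **Algorithm 2**
> 1. Record a single friend of weight 1 as a circle.
> 2. For each $W=1,\dots,n$, set $\mathcal R=\emptyset$ and repeat the following $16n^3$ times.
>    - Let $\mathcal C$ be the family of circles of weight at least $W$ that no member of $\mathcal R$ refutes. If $\mathcal C$ is empty, move to the next $W$.
>    - Draw $C_1,\dots,C_{2n}$ from $\mathcal C$, uniformly and independently.
>    - Record every safe intersection $C_j\cap C_{j'}$.
>    - Compute all $F_t(C_j)$ exactly, and add the $C_j$ to $\mathcal R$.
> 3. Return the heaviest recorded circle.

**Lemma 4.** *Algorithm 2 can be implemented in randomized polynomial time with a #P oracle.*

**Proof.** The oracle computes each $F_t$ exactly. Once these values are written down for the members of $\mathcal R$, membership in $\mathcal C$ is a PH predicate of that data. By (T2), we can count the members of $\mathcal C$ whose indicator vectors have a given prefix. We can therefore find the member of any given lexicographic rank, and we choose the rank at random. Using fair coins for this adds only an exponentially small error. □

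**Lemma 5.** *No safe circle is refuted. If $C\cap C'$ is unsafe, then one of $C,C'$ refutes the other.*

**Proof.** If $C'$ is safe, then $\tilde P-\tilde Q\ge P-Q\ge\theta_t-F_t(C)$ for every $C$ and $t$.

Now suppose that $F_t(C\cap C')<\theta_t$. By symmetry assume $F_t(C)\ge F_t(C')$, so that $Q\ge P$. The event $N_t(C\cap C')$ contains $N_t(C)\cup N_t(C')$, and hence $F_t(C)+P<\theta_t$. Therefore
$$\tilde P-\tilde Q\le\tfrac32P-\tfrac12Q\le P<\theta_t-F_t(C).\qquad\square$$

**Lemma 6.** *For $W=\lfloor\mathrm{OPT}\rfloor$, Algorithm 2 records a circle of weight at least $W^2/(2n)$ with probability at least $1-(2/e^2)^n$.*

**Proof.** Consider one round. Let friend $i$ lie in $d_i$ of the samples, and put $D=\sum_ia_id_i\ge2nW$. The total weight of all friends is at most $n$, so the Cauchy–Schwarz inequality gives
$$\sum_{j\ne j'}a(C_j\cap C_{j'})=\sum_ia_id_i^2-D\ \ge\ \frac{D^2}n-D\ \ge\ \frac{D^2}{2n}\ \ge\ 2nW^2.$$
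Some pair therefore has an intersection of weight at least $W^2/(2n)$. Call the round *successful* if some such intersection is safe. By Lemma 5, in an unsuccessful round one sample refutes another.

Let $Y=|\mathcal C|$ until the first success, and $Y=0$ afterwards. Condition on the past, with no success so far. Let $\rho$ be the probability that a uniform member of $\mathcal C$ refutes an independent uniform member.

- If $\rho\le1/(8n^2)$, the round fails with probability at most $4n^2\rho\le1/2$.
- Otherwise, $C_1$ alone removes an expected fraction $\rho>1/(8n^2)$ of $\mathcal C$.

In both cases the expected new value of $Y$ is at most $(1-1/(8n^2))Y$. After $16n^3$ rounds, $\mathbb E[Y]\le2^ne^{-2n}$. An optimal circle always stays in $\mathcal C$ by Lemma 5, so $Y\ge1$ unless some round has succeeded. Markov's inequality completes the proof. □

Every recorded circle is safe, and
$$\max\Big\{1,\frac{W^2}{2n}\Big\}\ge\frac W{\sqrt{2n}}\ge\frac{\mathrm{OPT}}{3\sqrt n}.$$
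Lemmas 4 and 6 thus give the following.

**Theorem 5.** *For any $\delta$ and any number of targets, a randomized polynomial-time algorithm with a #P oracle approximates $\delta$-MCT within $3\sqrt n$. If the sharing probabilities are equal and positive, and some safe circle has $W$ friends, it finds a safe circle with at least $W^2/(2n)$ friends.*

For $W=n^\alpha$ the guarantee is $n^{2\alpha-1}/2$. For $\delta\ge6$, this matches Theorem 4 at every $\alpha$, up to a factor $O(n^\varepsilon)$.

## 5. RELATED WORK

The closest works are [13] and its follow-up by Dinh, Shen and Thai [7]. They give guarantees for two hops, and #P-hardness and heuristics beyond. We know of no earlier approximation bounds for MCT relative to a counting oracle.

With one target, sure first and second hops, and equal last-hop probabilities, 3-MCT asks for many sets with a small union. Chlamtáč, Dinitz and Makarychev [5] studied this set problem, but its decision version is in NP, so its hardness disappears in our setting. Feng, Fu and Guo [8] gave an FPRAS for two-terminal reliability, though such estimates do not decide an exact threshold. Wu and Küçükyavuz [17] developed exact methods for chance-constrained problems with a probability oracle. $\mathrm{NP^{PP}}$-completeness is known for probabilistic planning [10] and for MAP inference [11].

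Several of our ingredients adapt earlier ideas. The gadget of Theorem 4 is a counting variant of the reduction from vertex cover to length-bounded cut by Baier *et al.* [1], combined with a Reed–Solomon code. Shrinking a family of candidates by random sampling comes from Bshouty *et al.* [3] and Cai [4]. The intersection estimate in Lemma 6 is the standard Johnson-type bound. Lemma 1 is in the spirit of the removal of negative weights by Curticapean [6] and by Bannach *et al.* [2].

## 6. CONCLUSION

Free counting does not restore an approximation scheme for multi-hop MCT, unless $\mathrm{NP^{PP}}\subseteq\mathrm{BPP^{PP}}$. Under this assumption, the best ratio with a #P oracle has exponent exactly $1/2$ for every $\delta\ge6$. At three hops with equal sharing probabilities, the best additive loss is exactly $k$ friends, and an NP oracle already attains it.

Two limits should be noted. For $\delta\in\{4,5\}$, we have not determined whether a #P oracle can beat the ratio $O(\sqrt n)$. Also, exact thresholds are essential to the lower bounds. If thresholds may be exceeded by an inverse polynomial amount, then polynomially many sampled outcomes estimate all circles at once, and an NP oracle finds a circle of weight at least OPT.
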